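# Removing the Dimension from Lazy Online Convex Optimization Through Rare Excursions

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of online gradient descent does not depend on the dimension $d$, but the best guarantees for learners that seldom change their decision do. Against an oblivious adversary, average regret $1/N$ is known to be attainable with $\tilde O(N\min\{\sqrt d,N\})$ expected switches, while the known lower bound is $\Omega(N)$. We close this gap. On the Euclidean unit ball, with $1$-Lipschitz and $\beta$-smooth convex losses, we first show that $O(N(1+\beta\log^2N))$ switches suffice in every dimension, including infinite dimension. The learner rests at an anchor and makes rare excursions on all dyadic time scales. We then prove a lower bound which shows that the squared logarithm is necessary. Our bounds match up to constants for every $\beta\in[0,\infty]$ when $d\ge N^2$, and up to $O(\sqrt{\log N})$ for every $d$. Finally, we show that the factor $\sqrt d$ is unavoidable for nonsmooth losses, and even for linear losses on a cube.

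## 1 Introduction

Online convex optimization is a standard model of sequential learning, in which gradient descent attains regret $O(\sqrt T)$ over $T$ rounds in any Euclidean dimension [17]. Gradient descent changes its decision in every round. This is undesirable when each change is costly, when losses depend on past decisions [5], or when each new decision consumes privacy [2, 3]. *Lazy* online convex optimization [15] therefore allows only $S$ switches in expectation.

Against an adaptive adversary, the minimax regret with $S$ switches is $\Theta(T/\sqrt S)$ [7]. Against an oblivious adversary, randomization helps. Sherman and Koren [15] obtained regret $O(\sqrt T+dT/S)$ for smooth losses and proved a lower bound of $\Omega(T/S)$. Agarwal *et al.* [3] improved the upper bound to $\tilde O(\sqrt T+\sqrt d\,T/S)$ without assuming smoothness. Once $d\ge S$, these upper bounds are no better than the adaptive rate. To our knowledge, it has remained open whether any dependence on $d$ is necessary, even for linear losses on a ball.

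We answer this question in terms of the number of switches needed for regret of order $T/N$, where $2\le N\le\sqrt T$. For $\beta\in[0,\infty]$ and $M\ge1$, define

$$
\omega(\beta,M)=1+b\Big(2+\ln\frac Mb\Big)^2,\qquad b=\min\{\beta,M\},\tag{1}
$$

with $\omega(0,M)=1$. We make three contributions. Firstly, on the unit ball we construct a learner that needs

$$
O\Big(N\,\omega\big(\beta,\min\{N,\sqrt{d\ln(eN)}\}\big)\Big)
$$

switches (Proposition 6). Secondly, we prove that every learner needs

$$
\Omega\Big(N\,\omega\big(\beta,\min\{N,\sqrt d\}\big)\Big)
$$

switches (Proposition 8). Lastly, we show that a restriction on the domain is essential, since on a cube the bound of [3] is optimal up to logarithms already for linear losses (Proposition 7).

*Table 1: Expected switches needed for regret of order $T/N$. The earlier lower bound is $\Omega(N)$ in every row.*

| Setting | Earlier upper bound | This paper |
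|---|---|---|
| Ball, linear losses, any $d$ | $\tilde O(N\min\{\sqrt d,N\})$ | $\Theta(N)$ |
| Ball, fixed $0<\beta<\infty$, $d\ge N^2$ | $O(N^2)$ | $\Theta(N\log^2N)$ |
| Ball, any $\beta$, $d\ge N^2$ | $O(N^2)$ | $\Theta(N\omega(\beta,N))$ |
| Ball, any $\beta$, any $d$ | $\tilde O(N\min\{\sqrt d,N\})$ | $\tilde\Theta(N\min\{1+\beta,\sqrt d,N\})$ |
| Worst convex domain, linear losses | $\tilde O(N\min\{\sqrt d,N\})$ | $\Omega(N\min\{\sqrt d,N\})$ |

Appendix C contains all proofs. The symbols $C,C_0,C_1,c_0$ denote universal positive constants.

## 2 Background on Lazy Learning and Couplings

### 2.1 Lazy online convex optimization

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, where $d=\infty$ stands for $\ell_2$. Let $\mathcal F_\beta$ be the class of convex $1$-Lipschitz functions on $\mathbb B$ with $\beta$-Lipschitz gradient. Thus $\mathcal F_0$ consists of affine functions. The class $\mathcal F_\infty$ has no smoothness requirement, and there $\nabla f$ denotes the subgradient of least norm. A ball of radius $r$ with $G$-Lipschitz losses reduces to this setting, with $\beta$ replaced by $\beta r/G$.

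The adversary fixes $f_1,\dots,f_T\in\mathcal F_\beta$ in advance. In round $t$, the learner chooses a random point $x_t\in\mathbb B$ and then observes $f_t$. We write

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathbb B}\sum_{t=1}^Tf_t(u),\qquad
\mathrm{Sw}=\mathbb E\sum_{t=2}^T\mathbf 1[x_t\ne x_{t-1}].
$$

A switching budget must hold on every loss sequence.

Elementary calculus shows that $\omega$ is nondecreasing in both arguments and satisfies

$$
\omega(\beta,aM)\le a\,\omega(\beta,M)\qquad(a\ge1).\tag{2}
$$

Hence changing the target regret by a constant factor changes our switching bounds by a constant factor.

### 2.2 Regularization on the ball

For a parameter $N\ge2$, we use the regularizer and conjugate function

$$
\Psi(x)=-N\sqrt{1-|x|^2},\qquad h(y)=\max_{u\in\mathbb B}\big[\langle y,u\rangle-\Psi(u)\big]=\sqrt{N^2+|y|^2}.
$$

For $|x|<1$, put

$$
\rho=\frac N{\sqrt{1-|x|^2}},\qquad A=\frac{\mathrm{Id}-xx^{\top}}{\rho},\qquad \langle z,z'\rangle_x=\langle z,Az'\rangle,\qquad\|z\|_x^2=\langle z,z\rangle_x .
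$$

Then $\rho\ge N$, $\nabla\Psi(x)=\rho x$, $h(\rho x)=\rho$ and $\nabla h(\rho x)=x$.

### 2.3 Following a sequence of distributions

A sample $X$ from a density $\mu$ can be turned into a sample from $\mu'$ by moving only the net excess of probability. We leave $X$ with probability

$$
\frac{(\mu(X)-\mu'(X))_+}{\mu(X)},\tag{3}
$$

and in that case draw a new point with density proportional to $(\mu'-\mu)_+$. The result has density $\min\{\mu,\mu'\}+(\mu'-\mu)_+=\mu'$. The probability of moving is the total variation distance $\mathrm{TV}(\mu,\mu')$. This is the classical maximal coupling.

## 3 Excursions within a block

We divide time into blocks and give each block an *anchor* $x$. If $F$ is the total loss of a block, resting at the anchor contributes a term $\|\nabla F(x)\|_x^2$ to the regret bound. This term can be quadratic in the block length. We now show how to earn it back with few switches.

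### 3.1 Local geometry of the ball

**Proposition 1.** *Let $|x|<1$.*

*(a) For every $z$, $\rho\|z\|_x^2\le|z|^2$ and $|Az|^2\le\|z\|_x^2/\rho$.*

*(b) If $3\sqrt\rho\,\|v\|_x\le N$, then $x+Av\in\mathbb B$.*

*(c) If $|z|\le N/2$, then $h(\rho x+z)\le h(\rho x)+\langle x,z\rangle+\|z\|_x^2$.*

Part (b) tells us how far the learner may move from its anchor. Part (c) measures the cost of resting in the same norm.

### 3.2 Constructing the excursions

Call an integer $L\ge0$ *admissible* if $L=0$ or

$$
26(\beta L+3)2^L\le N.\tag{4}
$$

When $L=0$, we read $\beta L$ and $\beta L^2$ as $0$, even for $\beta=\infty$. A block has $\tau=2^L\le N/2$ rounds. Given the anchor $x$, let $z_t=-\nabla f_t(x)$ and $z_I=\sum_{t\in I}z_t$. The dyadic intervals of length $2^j$ in the block form *level* $j$. For $j<L$, they come in sibling pairs $(I,J)$, with $I$ before $J$.

Let $j_0=\min\{L,\lfloor\log_2(\rho/N)\rfloor\}$. If $j_0=L$, the learner stays at $x$. Otherwise define, for $j_0\le j<L$,

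$$
\varepsilon_j=\tfrac14\,2^{-(j-j_0)/2},\qquad w_{L-1}=4,\qquad w_{j-1}=\Big(1+\frac1L+\varepsilon_j\Big)w_j.\tag{5}
$$

For a sibling pair $(I,J)$ at such a level $j$, set

$$
p_J=\frac{w_j}N\Big(\beta L2^j+3\sqrt\rho\,\|z_I\|_x\Big),\qquad \xi_J=\frac{w_j}{p_J}Az_I,\tag{6}
$$

with $\xi_J=0$ if $p_J=0$. The *excursion* on $J$ consists of playing $x+\xi_J$ throughout $J$. It is made with probability $p_J$. In all other rounds the learner plays $x$.

To keep excursions from overlapping, choose disjoint intervals $Q_j\subset[0,1]$ of length $26(\beta L+3)2^j/N$. They exist by (4). Draw one uniform variable $U$ for the block, and make the excursion on $J$ exactly when $U$ lies in the initial part of $Q_j$ of length $p_J$. Both $p_J$ and $\xi_J$ are known when $J$ begins.

**Proposition 2.** *Let $L$ be admissible, $0<c\le1/(1+\beta L^2)$ and $|x|<1$. Let $f_1,\dots,f_\tau\in\mathcal F_\beta$ and $F=\sum_tf_t$. The rule above is well defined and plays in $\mathbb B$. The number $E$ of excursions satisfies $\mathbb E E\le L/2$, and*

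$$
\mathbb E\sum_{t=1}^\tau f_t(x_t)+2c\,\mathbb EE\le F(x)-2\|\nabla F(x)\|_x^2+\frac{C\tau}N .
$$

An excursion on $J$ earns the correlation between $z_I$ and $z_J$. Summed over all levels, these correlations recover the squared norm of the block gradient. The growth of the weights in (5) pays for the curvature of the losses and for part of the switching cost.

## 4 Anchors across blocks

### 4.1 Choosing the anchors

Let $F_1,F_2,\dots$ be the block losses, and let $X_k$ be the anchor of block $k$. Write

$$
q_k=\mathbb E\|\nabla F_k(X_k)\|_{X_k}^2 .
$$

The *gradient anchors* are the deterministic iterates of dual averaging [12]:

$$
y_1=0,\qquad X_k=\nabla h(y_k),\qquad y_{k+1}=y_k-\nabla F_k(X_k).
$$

**Proposition 3.** *For every $m$ and $u\in\mathbb B$, the gradient anchors satisfy*

$$
\sum_{k\le m}\big(F_k(X_k)-F_k(u)\big)\le N+\sum_{k\le m}q_k.
$$

These anchors suffice for all our dimension-free results. In low dimension, we can also avoid moving the anchor after most blocks. Let $D\ge d\ln N$ be finite, and put $\lambda=D/N$. The *Gibbs anchors* have densities

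$$
\mu_k\propto\exp\big(-\lambda(\Psi+F_1+\dots+F_{k-1})\big)\quad\text{on }\mathbb B,
$$

and consecutive anchors are coupled by (3).

**Proposition 4.** *For $m\tau\le N^2$ and $u\in\mathbb B$, the Gibbs anchors satisfy*

$$
\sum_{k\le m}\big(\mathbb EF_k(X_k)-F_k(u)\big)\le4N+\sum_{k\le m}q_k,\qquad \mathbb P(X_{k+1}\ne X_k)\le\sqrt{\lambda q_k/2}.
$$

Proposition 2 earns $2q_k$ in block $k$. One copy cancels the regret of the anchors, and the other pays for their movement.

### 4.2 From a switching price to a switching budget

We first charge a fixed price for each switch.

**Proposition 5.** *Let $N\ge2$ be a power of two, let $\max\{1,d\ln N\}\le D\le\infty$, and put $M=\min\{N,\sqrt D\}$. There is a learner for $N^2$ rounds, working in blocks of equal length, with the following property. For every loss sequence there are numbers $0=\sigma_0\le\sigma_1\le\cdots$, where $\sigma_m$ is determined by the losses of the first $m$ blocks and $\sigma_m-\sigma_{m-1}\le N$, such that over the first $m$ blocks*

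$$
\mathrm{Sw}\le\sigma_m,\qquad \mathrm{Reg}+\frac{\sigma_m}{C_1\,\omega(\beta,M)}\le C_0N .
$$

This does not yet bound the number of switches, because regret can be negative. However, a learner that has switched often has accumulated negative regret. It can then afford to restart with half the accuracy. Repeating this step gives our main upper bound.

**Proposition 6.** *Let $1\le d\le\infty$, $\beta\in[0,\infty]$ and $2\le N\le\sqrt T$. There is a learner on $\mathbb B$ such that, on every sequence in $\mathcal F_\beta$,*

$$
\mathrm{Reg}\le\frac{CT}N,\qquad \mathrm{Sw}\le CN\,\omega\big(\beta,\min\{N,\sqrt{d\ln(eN)}\}\big).
$$

Taking $D=\infty$ in the proof uses only gradient anchors and gives $\mathrm{Sw}\le CN\omega(\beta,N)$. That version evaluates one gradient per round, at the anchor, and performs $O(1)$ amortized vector operations per round.

The result also holds on every ellipsoid $P\mathbb B$ with $\|P\|\le1$, because $u\mapsto f(Pu)$ belongs to $\mathcal F_\beta$. It holds for an arbitrary comparator set inside $\mathbb B$ if the learner may play anywhere in $\mathbb B$.

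## 5 Lower bounds

### 5.1 The shape of the domain matters

Excursions need room to move. A cube inscribed in the ball offers little room along any single coordinate.

**Proposition 7.** *Let $m$ and $N$ be powers of two with $1\le m\le N^2\le T$. Restrict the learner and the comparator to $[-m^{-1/2},m^{-1/2}]^m$. If $\mathrm{Sw}\le N\sqrt m/8$ on every sequence of $1$-Lipschitz linear losses, then $\mathrm{Reg}\ge T/(8N)$ on one of them.*

The case $m=1$ recovers the lower bound of [15]. Taking $m$ of order $\min\{d,N^2\}$ shows that the rate of [3] cannot be improved by more than logarithmic factors on general domains, apart from the cap of $O(N^2)$ switches given by batching.

### 5.2 The smoothness and the squared logarithm are necessary

**Proposition 8.** *Let $1\le d\le\infty$, $\beta\in[0,\infty]$ and $2\le N\le\sqrt T$. If a learner on $\mathbb B$ satisfies*

$$
\mathrm{Sw}\le c_0N\,\omega\big(\beta,\min\{N,\sqrt d\}\big)
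$$

*on every sequence in $\mathcal F_\beta$, then $\mathrm{Reg}\ge T/(88N)$ on one of them.*

The adversary superposes weak trends on $L$ time scales, all driven by one Brownian motion. A fixed comparator profits from all scales together. Because of the curvature, one switch of the learner profits essentially from one scale. Each trend has relative strength $1/L$, and the profit is quadratic in that strength. This produces the factor $L^2$.

**Comparison of the two bounds.** Propositions 6 and 8 match up to constants when $d\ge N^2$. By (2), they differ by at most $O(\sqrt{\log N})$ in every dimension. Combining them with the classical $\Omega(\sqrt T)$ bound gives the minimax regret on the ball for a budget $2\le S\le T$:

$$
\begin{aligned}
&\Theta\big(\sqrt T+T/S\big)&&\text{for linear losses and every }d,\\
&\Theta_\beta\big(\sqrt T+T\log^2S/S\big)&&\text{for fixed }0<\beta<\infty\text{ and }d\ge T,\\
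&\Theta\big(T/\sqrt S\big)&&\text{for }\beta=\infty\text{ and }d\ge T.
\end{aligned}
$$

In high dimension, regret $O(\sqrt T)$ therefore costs $\Theta(\sqrt T)$, $\Theta(\sqrt T\log^2T)$ and $\Theta(T)$ switches in these three cases.

## 6 Related Work

Kalai and Vempala [10] introduced a lazy version of the perturbed leader for linear losses. Geulen *et al.* [8] coupled the successive distributions of exponential weights, and Altschuler and Talwar [4] studied switching budgets for finite action sets. For convex losses, lazy algorithms have been based on log-concave sampling [5, 3] or on perturbed objectives [15, 2]. These methods keep successive distributions close in total variation, which is where the dimension enters. Recent work treats dynamic regret with indicator switching costs [11], and [16] reviews the known results for switching budgets.

Our Gibbs anchors follow [5, 3], and their analysis uses the argument by which Bobkov and Ledoux [6] derive transport inequalities from the Prékopa–Leindler inequality. Choosing one level at random and reweighting its contribution is the idea of randomized multilevel estimation [9, 14]. Using past gradients as predictions is familiar from optimistic learning [13]. Randomizing inside the local ellipsoid of a regularizer is due to Abernethy *et al.* [1]. The new ingredients here are the block inequality of Proposition 2, its conversion into a switching budget, and the multiscale adversary of Proposition 8.

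## 7 Discussion

We have determined when lazy learning depends on the dimension. On a ball, the factor $\sqrt d$ is replaced by the smoothness of the losses, multiplied by a squared logarithm that cannot be removed. For nonsmooth losses, or on a cube, the factor $\sqrt d$ is necessary.

Some questions remain. When $d<N^2$, our bounds can differ by a factor of order $\sqrt{\log N}$, which comes from a volume estimate for the Gibbs anchors. As in [15], the budget holds in expectation, and we do not prove a high-probability version. Finally, our upper bound covers balls and ellipsoids, and the dependence on the curvature of other smooth domains is open.

# Appendix

## A Overview of the Algorithm

The learner of Proposition 6 works in phases $i=0,1,\dots$, with accuracy parameter $N_i=N/2^i$. In phase $i$ it proceeds as follows.

1. Average the losses over batches of $\lceil T/N_i^2\rceil$ rounds, and treat each batch as one round.
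2. Group these rounds into blocks of length $2^L$, with $L$ and the type of anchor chosen as in Appendix C.5.
3. Within each block, play the anchor except during the excursions (6).
4. After each block, update the anchor and the counter $\sigma$ of expected switches.
5. When $\sigma$ reaches the threshold of Appendix C.6, begin the next phase.

## B Standard Theorems Used in the Proofs

**Theorem 1** (Prékopa–Leindler). *Let $0<s<1$, and let $\phi,\phi_0,\phi_1\ge0$ be measurable on $\mathbb R^d$. If $\phi((1-s)x+su)\ge\phi_0(x)^{1-s}\phi_1(u)^s$ for all $x,u$, then $\int\phi\ge(\int\phi_0)^{1-s}(\int\phi_1)^s$.*

**Theorem 2** (Pinsker). *For probability measures $\mu,\mu'$, $\mathrm{TV}(\mu,\mu')\le\sqrt{\mathrm{KL}(\mu\|\mu')/2}$.*

**Theorem 3** (Sheppard). *If $Y,Y'$ are centered and jointly Gaussian with correlation $r\ge0$, then $\mathbb E[\operatorname{sign}Y\operatorname{sign}Y']=\frac2\pi\arcsin r\ge\frac{2r}\pi$.*

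## C Proofs

### C.1 Proof of Proposition 1

*Proof.* Part (a) follows from $0\preceq A\preceq \mathrm{Id}/\rho$.

For (b), let $s=\sqrt{1-|x|^2}=N/\rho$. The assumption reads $\|v\|_x\le s\sqrt\rho/3$. Also $\|x\|_x^2=|x|^2s^2/\rho\le s^2/\rho$. Cauchy–Schwarz gives $|\langle x,Av\rangle|\le s^2/3$, and (a) gives $|Av|^2\le s^2/9$. Therefore

$$
|x+Av|^2\le|x|^2+\tfrac79s^2<1 .
$$

For (c), put $a=\rho+\langle x,z\rangle\ge\rho/2$. Then

$$
h(\rho x+z)^2=\rho^2+2\rho\langle x,z\rangle+|z|^2=a^2+\rho\|z\|_x^2 .
$$

Hence $h(\rho x+z)\le a+\rho\|z\|_x^2/(2a)\le a+\|z\|_x^2$. $\square$

### C.2 Proof of Proposition 2

*Proof.* If $j_0=L$, there are no excursions and $\tau\le\rho/N$. Then $\|\nabla F(x)\|_x^2\le\tau^2/\rho\le\tau/N$, which proves the claim. Assume from now on that $j_0<L$. In particular, $\beta<\infty$.

*The rule is well defined.* Since $\sum_{i\ge0}2^{-i/2}<3.42$, all weights in (5), including $w_{j_0-1}$, are at most $4\exp(1+3.42/4)<26$. By Proposition 1(a), $\sqrt\rho\|z_I\|_x\le|z_I|\le2^j$. Thus $p_J\le|Q_j|$.

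The vector $v=w_jz_I/p_J$ satisfies $3\sqrt\rho\|v\|_x\le N$, so $x+\xi_J\in\mathbb B$ by Proposition 1(b). Only one level is active for each value of $U$, so excursions do not overlap. Level $j$ has $\tau/2^{j+1}$ pairs. By (4), it contributes at most $\tau|Q_j|/2^{j+1}\le1/2$ to $\mathbb EE$.

*One pair.* Consider a pair $(I,J)$ at level $j$. By smoothness, its excursion changes the expected loss by at most

$$
p_J\Big(-\langle z_J,\xi_J\rangle+\frac{\beta2^j}2|\xi_J|^2\Big)
\le-w_j\langle z_I,z_J\rangle_x+\frac{\beta2^jw_j^2}{2Np_J}\|z_I\|_x^2
\le-w_j\langle z_I,z_J\rangle_x+\frac{w_j}{2L}\|z_I\|_x^2 .
$$

We used Proposition 1(a), $\rho\ge N$ and $p_J\ge w_j\beta L2^j/N$. If $p_J=0$, then $z_I=0$, and the final bound still holds. The arithmetic–geometric mean inequality also gives

$$
2c\,p_J\le w_j\Big(\frac{2c\beta L2^j}N+\frac{\varepsilon_j}2\|z_I\|_x^2+\frac{18c^2\rho}{\varepsilon_jN^2}\Big).
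$$

*One level.* Let $V_j=\sum_I\|z_I\|_x^2$, where the sum runs over all intervals of level $j$. Expanding $\|z_I+z_J\|_x^2$ shows that

$$
\sum_{(I,J)\text{ at level }j}\langle z_I,z_J\rangle_x=\tfrac12(V_{j+1}-V_j).
$$

We add the two bounds over the pairs of level $j$, and use (5) and $\rho<2^{j_0+1}N$. The contribution of this level to $\mathbb E\sum_tf_t(x_t)-F(x)+2c\,\mathbb EE$ is at most

$$
\tfrac12\big(w_{j-1}V_j-w_jV_{j+1}\big)+\frac{26\tau}N\Big(c\beta L+72c^2\,2^{-(j-j_0)/2}\Big).
$$

*All levels.* The first terms telescope to $\frac12w_{j_0-1}V_{j_0}-2V_L$. Here $V_L=\|\nabla F(x)\|_x^2$, and

$$
V_{j_0}\le\frac\tau{2^{j_0}}\cdot\frac{4^{j_0}}\rho\le\frac\tau N .
$$

Since $c\beta L^2\le1$ and $c\le1$, the remaining terms sum to at most $26(1+72\cdot3.42)\tau/N$. The claim follows with $C=6500$. $\square$

### C.3 Proof of Proposition 3

*Proof.* Let $g_k=-\nabla F_k(X_k)$, so that $|g_k|\le\tau\le N/2$. Since $y_k=\nabla\Psi(X_k)$, Proposition 1(c) gives

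$$
h(y_{k+1})\le h(y_k)+\langle X_k,g_k\rangle+q_k .
$$

Moreover, $h(y_1)=N$ and $h(y_{m+1})\ge\langle u,y_{m+1}\rangle=\sum_{k\le m}\langle u,g_k\rangle$. By convexity,

$$
\sum_{k\le m}\big(F_k(X_k)-F_k(u)\big)\le\sum_{k\le m}\langle g_k,u-X_k\rangle\le N+\sum_{k\le m}q_k.\qquad\square
$$

### C.4 Proof of Proposition 4

**Lemma C.4.1.** $\ \mathrm{KL}(\mu_k\|\mu_{k+1})=\lambda\,\mathbb E_{\mu_k}F_k+\ln\mathbb E_{\mu_k}e^{-\lambda F_k}\le\lambda q_k$.

*Proof.* The equality follows from the definition of $\mu_{k+1}$. For the inequality we follow [6]. Write $F=F_k$ and $\mu_k=e^{-V}$, so that $V-\lambda\Psi$ is convex on $\mathbb B$. For $0<s<1$, define

$$
\Delta_s(u,x)=\Psi(u)-\Psi(x)-\frac{\Psi(x+s(u-x))-\Psi(x)}s,\qquad
G_s(x)=\max_{u\in\mathbb B}\big[-F(u)-\Delta_s(u,x)\big].
$$

Since $\Delta_s\ge0$ and $\Delta_s(x,x)=0$, we have $|G_s|\le\max|F|$. Convexity of $V-\lambda\Psi$ gives

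$$
V((1-s)x+su)\le(1-s)V(x)+sV(u)-\lambda s\Delta_s(u,x).
$$

Therefore Theorem 1 applies to

$$
\phi=e^{-V},\qquad\phi_0=e^{-V-\lambda sG_s/(1-s)},\qquad\phi_1=e^{-V-\lambda F},
$$

all extended by zero outside $\mathbb B$. Together with Jensen's inequality, it yields

$$
1\ge\exp\big(-\lambda s\,\mathbb E_{\mu_k}G_s\big)\big(\mathbb E_{\mu_k}e^{-\lambda F}\big)^s .
$$

Thus $\ln\mathbb E_{\mu_k}e^{-\lambda F}\le\lambda\,\mathbb E_{\mu_k}G_s$.

Fix $|x|<1$. As $s\downarrow0$, $\Delta_s(u,x)$ increases to $\Psi(u)+h(\rho x)-\langle\rho x,u\rangle$. The convergence is uniform in $u\in\mathbb B$ by Dini's theorem. Put $z=-\nabla F(x)$. Convexity of $F$ and Proposition 1(c) give

$$
\lim_{s\downarrow0}G_s(x)\le-F(x)+h(\rho x+z)-h(\rho x)-\langle x,z\rangle\le-F(x)+\|z\|_x^2 .
$$

Bounded convergence completes the proof. $\square$

*Proof of Proposition 4.* The bound on the probability of moving follows from Section 2.3, Theorem 2 and the lemma.

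Let $Z_k=\int_{\mathbb B}\exp(-\lambda(\Psi+F_1+\dots+F_{k-1}))$. Then $\mathbb E_{\mu_k}e^{-\lambda F_k}=Z_{k+1}/Z_k$. Summing the lemma over $k$ gives

$$
\sum_{k\le m}\mathbb EF_k(X_k)\le\sum_{k\le m}q_k+\frac1\lambda\ln\frac{Z_1}{Z_{m+1}} .
$$

Since $\Psi\ge-N$, we have $Z_1\le e^{\lambda N}\operatorname{vol}\mathbb B$. The function $\sum_{k\le m}F_k$ is $N^2$-Lipschitz. On the ball $(1-1/N)u+\mathbb B/N\subset\mathbb B$, it exceeds its value at $u$ by at most $2N$. As $\Psi\le0$,

$$
Z_{m+1}\ge N^{-d}\operatorname{vol}\mathbb B\cdot\exp\Big(-\lambda\sum_{k\le m}F_k(u)-2\lambda N\Big).
$$

The claim follows from $d\ln N/\lambda\le N$. $\square$

### C.5 Proof of Proposition 5

*Proof.* Put

$$
L^*=\max\Big\{0,\Big\lfloor2\log_2\frac M{1+\beta}\Big\rfloor\Big\},
$$

with $L^*=0$ for $\beta=\infty$. Let $L$ be the largest admissible integer in $[0,L^*]$, and set

$$
\tau=2^L,\qquad\theta=\min\Big\{\frac N\tau,\sqrt{\frac D\tau}\Big\},\qquad c=\frac1{1+\beta L^2+\theta}.
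$$

There are $N^2/\tau$ blocks. We use gradient anchors if $\theta=N/\tau$, and Gibbs anchors otherwise. Each block uses the excursions of Section 3.2 with a fresh independent variable $U$.

Let $E_k$ be the number of excursions in block $k$. Let $\pi_k=1$ for gradient anchors and $\pi_k=\mathbb P(X_{k+1}\ne X_k)$ for Gibbs anchors. Define

$$
\sigma_m=\sum_{k\le m}(\pi_k+2\,\mathbb EE_k).
$$

Each excursion causes at most two switches, so $\mathrm{Sw}\le\sigma_m$. The increments of $\sigma$ are at most $1+L\le N$, and they depend only on losses already observed.

The losses are fixed in advance, so Proposition 2 applies conditionally on each anchor. Combining it with Proposition 3 or 4 gives

$$
\mathrm{Reg}+c\,\sigma_m\le(C+4)N+\sum_{k\le m}(c\pi_k-q_k).
$$

For gradient anchors, the last sum is at most $cN^2/\tau=c\theta N\le N$. For Gibbs anchors, $c\pi_k\le c\sqrt{\lambda q_k/2}\le q_k+c^2\lambda/8$. The sum is then at most $c^2\lambda N^2/(8\tau)=c^2\theta^2N/8\le N$. We take $C_0=C+5$.

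It remains to show that $1/c\le C_1\omega$, where $\omega=\omega(\beta,M)$. If $L^*\ge1$ and $\beta>0$, then $\beta<M$ and $L^*\le3\ln(M/\beta)$. Hence in every case

$$
\beta L^2\le\beta(L^*)^2\le9\omega .
$$

If $L<L^*$, then $L+1$ violates (4), and

$$
\theta\le N/\tau\le52(\beta L^*+3)\le624\,\omega .
$$

If $L=L^*$, then

$$
\theta\le M/\sqrt\tau\le\min\{M,\sqrt2(1+\beta)\}\le\sqrt2\,\omega .
$$

Thus $C_1=634$ suffices. $\square$

### C.6 Proof of Proposition 6

*Proof.* Rounding $N$ down to a power of two affects only the constants. Let $D=d\ln(eN)$, $M=\min\{N,\sqrt D\}$ and $\kappa=C_1\omega(\beta,M)$.

In phase $i$, put $N_i=N/2^i$ and $\ell_i=\lceil T/N_i^2\rceil$. Then $T/N_i^2\le\ell_i\le2T/N_i^2$. Cut the remaining rounds into batches of length $\ell_i$, with zero losses after time $T$. The average loss of each batch lies in $\mathcal F_\beta$. Run the learner of Proposition 5 with parameters $(N_i,D)$ on these averages, and hold each decision for a whole batch. Its horizon of $N_i^2$ batches covers all remaining rounds. By monotonicity of $\omega$, the regret of the phase after $m$ blocks is at most

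$$
\ell_i\big(C_0N_i-\sigma_m/\kappa\big).\tag{7}
$$

End the phase after the first block with $\sigma_m\ge5C_0\kappa N_i$. If a phase with $N_i=1$ is reached, play the origin until time $T$, which incurs regret at most $T$.

The phase boundaries are deterministic functions of the loss sequence. The total regret is therefore at most the sum of the regrets of the phases. By (7), a phase $i$ that ends before time $T$ has regret at most $-4C_0T/N_i$. The last phase, say phase $i$, has regret at most $2C_0T/N_i$. If $i\ge1$, this is cancelled by phase $i-1$, because $N_{i-1}=2N_i$. Thus $\mathrm{Reg}\le2C_0T/N$.

Phase $i$ overshoots its threshold by at most $N_i$, and starting it takes at most one switch. Consequently,

$$
\mathrm{Sw}\le\sum_i(5C_0\kappa N_i+N_i+1)\le(10C_0\kappa+4)N.\qquad\square
$$

### C.7 Proof of Proposition 7

*Proof.* Let $\delta=m^{-1/2}$ and $\ell=\lfloor T/N^2\rfloor\ge T/(2N^2)$. Use $N^2$ batches of $\ell$ rounds, followed by zero losses. Assign $N^2/m$ batches to each coordinate. In a batch assigned to coordinate $i$, the loss is $-\zeta x_i$, where $\zeta$ is a fresh uniform sign.

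A sum $Y$ of $n$ independent signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{n/3}$, by Hölder's inequality. Hence the best comparator has expected loss at most

$$
-\ell\delta m\sqrt{N^2/(3m)}=-\ell N/\sqrt3 .
$$

The learner's first decision in a batch is independent of its sign, so holding that decision has expected loss zero. Switching inside the batch lowers the loss by at most $2\delta\ell$. The learner's expected loss is therefore at least $-2\delta\ell\cdot N\sqrt m/8=-\ell N/4$.

Averaged over the signs, the regret is at least $\ell N(1/\sqrt3-1/4)\ge T/(8N)$. Some fixed sequence attains this bound. $\square$

### C.8 Proof of Proposition 8

*Proof.* By (2), we may round $N$ down to a power of two. Let $S$ be the switching budget, and put $M=\min\{N,\sqrt d\}$. In this proof we use $b=\min\{\beta,M/4\}$.

Proposition 7 with $m=1$, applied to the first coordinate, proves the claim whenever $S\le N/8$. If $b<N^{-2}$, then $b=\beta$, and $\omega(\beta,M)\le1+\beta(2+\frac32\ln(1/\beta))^2$ is bounded by a universal constant. This case is therefore covered, and we assume $b\ge N^{-2}$.

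*Step 1: Parameters.* Set

$$
L=\Big\lfloor\log_8\frac{M^2}{2b^2}\Big\rfloor\ge1,\qquad\gamma=\frac1{7L}.
$$

Then $2+\ln(M/b)\le4.5L$. Since $b\le\min\{\beta,M\}\le4b$,

$$
\omega(\beta,M)\le1+81\,bL^2.\tag{8}
$$

Let $m\ge1$ be the smallest power of two with $m\ge b^24^L$, and let $\delta=m^{-1/2}\le2^{-L}/b$. If $m>1$, then $m2^L<2b^28^L\le M^2$. If $m=1$, then $8^L\le N^6$, so $2^L\le N^2$. In both cases $m\le d$, and $n=N^2/m$ is a multiple of $2^L$.

*Step 2: Losses.* Let $\ell=\lfloor T/N^2\rfloor$. Round $t\le\ell N^2$ represents the time interval $((t-1)/\ell,t/\ell]$. All later losses are zero, and those rounds are omitted from the sums below. Cut $(0,N^2]$ into $m$ *stretches* of length $n$, and let $i(t)$ be the index of the stretch containing round $t$.

Let $W$ be a standard Brownian motion, and write $W(I)$ for its increment over $I$. For each $0\le j<L$, cut $(0,N^2]$ into consecutive pairs $(I,J)$ of intervals of length $2^j$. Define

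$$
z_t^j=\begin{cases}\gamma2^{-j/2}\operatorname{sign}W(I),&\text{round }t\text{ lies in }J,\\0,&\text{round }t\text{ lies in }I,\end{cases}
\qquad z_t=\sum_{j<L}z_t^j .
$$

Then $|z_t|\le3.42\gamma\le1/2$. Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(s)=\min\{b(s-\delta)_+,1/2\}$ for $s\ge0$. The losses are

$$
f_t(x)=-z_t\,x_{i(t)}+\varphi(x_{i(t)}).
$$

They are convex, $1$-Lipschitz and $b$-smooth, so they belong to $\mathcal F_\beta$.

*Step 3: The comparator.* For $i\le m$, let $u_i$ be $\delta$ times the sign of the increment of $W$ over stretch $i$. Set all other coordinates to zero. Then $|u|=1$ and $\varphi(u_i)=0$.

The increment over an interval of length $2^j$ has correlation $\sqrt{2^j/n}$ with the increment over its stretch. A stretch contains $n/2^{j+1}$ pairs of level $j$. Theorem 3 gives

$$
-\mathbb E\sum_tf_t(u)\ge m\delta\sum_{j<L}\frac n{2^{j+1}}\cdot\ell2^j\cdot\gamma2^{-j/2}\cdot\frac2\pi\sqrt{\frac{2^j}n}
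=\frac{\ell\gamma LN}\pi\ge\frac{\ell N}{22}.\tag{9}
$$

*Step 4: Fast and slow levels.* Let $s_t$ be coordinate $i(t)$ of the learner's point, clipped to $[-\delta-\frac1{2b},\delta+\frac1{2b}]$. Outside this interval $|\varphi'|=1/2\ge|z_t|$, so

$$
-f_t(x_t)\le z_ts_t-\varphi(s_t).
$$

For a clipped value $s$, call level $j$ *slow* if $|s|>2\delta$ and $\gamma2^{-j/2}\le b|s|/28$. Call it *fast* otherwise. If $|s|>2\delta$, then $\varphi(s)=\frac b2(|s|-\delta)^2\ge bs^2/8$, while

$$
\sum_{j\text{ slow}}|s|\gamma2^{-j/2}\le\frac{3.42}{28}bs^2\le\frac{bs^2}8 .
$$

Thus the curvature absorbs all slow levels. With $a_t^j=s_t\mathbf 1[j\text{ is fast for }s_t]$, we obtain

$$
-f_t(x_t)\le\sum_{j<L}a_t^jz_t^j.\tag{10}
$$

We also have

$$
\sum_{j<L}|a_t^j|\,\gamma2^{j/2}\le\frac2{bL^2}.\tag{11}
$$

Indeed, if $|s_t|\le2\delta$, the sum is at most $5\delta\gamma2^{L/2}\le5\gamma2^{-L/2}/b$, and (11) follows from $2^{-L/2}\le2/L$. If $|s_t|>2\delta$, each fast level satisfies $2^{j/2}<28\gamma/(b|s_t|)$. The sum is then at most $3.42\cdot28\gamma^2/b\le2/(bL^2)$.

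*Step 5: The gain from a switch.* Let $\mathcal G_t$ be generated by the learner's internal randomness and by $W$ on $[0,t/\ell]$. Then $a_t^j$ is $\mathcal G_{t-1}$-measurable. Define

$$
R_t^j=\mathbb E\Big[\sum_{r>t}z_r^j\ \Big|\ \mathcal G_t\Big].
$$

Pairs that have not started contribute zero by symmetry, so only the current pair contributes. Hence $|R_t^j|\le\ell\gamma2^{j/2}$. Moreover, $R_t^j=0$ at the endpoints of every stretch, including $t=0$ and $t=\ell N^2$.

By the tower property, $z_t^j+R_t^j-R_{t-1}^j$ has conditional mean zero given $\mathcal G_{t-1}$. Summation by parts gives

$$
\mathbb E\sum_ta_t^jz_t^j=\mathbb E\sum_ta_t^j\big(R_{t-1}^j-R_t^j\big)=\mathbb E\sum_{t<\ell N^2}\big(a_{t+1}^j-a_t^j\big)R_t^j .
$$

Inside a stretch, $a_{t+1}^j=a_t^j$ unless the learner switches. At the end of a stretch, $R_t^j=0$. By (11), each switch contributes at most $4\ell/(bL^2)$ after summing over $j$. With (10), this yields

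$$
-\mathbb E\sum_tf_t(x_t)\le\frac{4\ell S}{bL^2}.\tag{12}
$$

*Step 6: Conclusion.* If $S\le NbL^2/176$, then (9) and (12) show that the regret, averaged over $W$, is at least

$$
\frac{\ell N}{44}\ge\frac T{88N}.
$$

Some fixed loss sequence attains this bound. Together with the linear case, the conclusion holds whenever $S\le N\max\{1,bL^2\}/176$. By (8), this includes every $S\le c_0N\omega(\beta,M)$ for a sufficiently small universal $c_0$. $\square$
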